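# A Polylogarithmic Approximation for $k$-means with Arbitrary Hard Capacities

Claude

*Autonomous unpublished manuscript*

**Abstract.** In capacitated $k$-means, every candidate center has a limit on the number of points it may serve. For capacitated $k$-median, a random tree embedding gives an $O(\log k)$-approximation, but this argument fails for squared distances. Known algorithms for $k$-means relax a constraint, assume low dimension, or take time exponential in $k$. We give a randomized polynomial-time $(\log n)^{O(1)}$-approximation for every metric and arbitrary hard capacities. It opens at most $k$ centers and violates no capacity.

## 1 Introduction

Many uses of clustering in machine learning limit the size of a cluster, for instance when clusters are dispatched to machines with different amounts of memory. Capacitated $k$-means models this. We are given clients and candidate facilities in a metric space, and each facility has a capacity. We must open at most $k$ facilities, each at most once, and assign the clients within the capacities so as to minimize the sum of squared distances.

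For unsquared distances, a folklore algorithm embeds the metric into a random tree and runs a dynamic program, losing a factor $O(\log k)$ [1]. This bound is sometimes quoted for both objectives, but its proof does not apply to $k$-means. On an $n$-cycle, every dominating tree stretches some edge by $\Omega(n)$ [15], so squared distances suffer expected distortion $\Omega(n)$. Vakilian [16] discusses the same obstacle in fair clustering.

Other work relaxes the problem. For $k$-median, constant factors are known with $(1+\varepsilon)k$ centers or with capacities enlarged by $1+\varepsilon$ [9, 10, 12]. For $k$-means, Cohen-Addad and Li [8] obtain a factor $9+\varepsilon$ in time exponential in $k$. With uniform capacities in low dimension, Cohen-Addad [7] gives a quasi-polynomial approximation scheme, and Cheng, Mo and Ding [5] give a constant factor using $(1+\varepsilon)k$ centers and soft capacities. To our knowledge, no polynomial-time $n^{o(1)}$-approximation was known for the general problem.

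**Our contribution.** Let $n$ be the total number of clients and facilities.

**Theorem 1.1.** *There is a randomized polynomial-time algorithm that, with high probability, returns a feasible solution to metric capacitated $k$-means of cost at most $(\log n)^{O(1)}\cdot\mathrm{OPT}$.*

The exponent is an absolute constant. It is large, and we have not optimized it.

The main idea is to use a solution with too many centers as a network of *relays*. Moving load through a sequence of clusters, each of which passes on some of its own clients, costs roughly the sum of the squared hops. This cost is additive, so a tree can approximate it. However, a cluster cannot cheaply relay much more than its own mass. More concretely:

– We build a tree from a solution of cost $C$. The optimum has tree cost about $\sqrt{C\cdot\mathrm{OPT}}$, which is far below $C$ when $C\gg\mathrm{OPT}$. This keeps errors from accumulating.

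– Where relays are large and capacity is cheap, we drop the clients that cause congestion and reinsert them using few extra facilities.

– Elsewhere, large facilities are essentially full. We show that either many facilities can be saved there, or cheap fractional solutions are close to integral and can be rounded.

Each phase of the algorithm halves a bound on the number of extra centers, until none remain.

## 2 Preliminaries

**Basic notation.** The clients $P$ and facilities $F$ are formally distinct points of a metric space with distance $d$. Facility $i$ has integer capacity $1\le u_i\le n$. A *solution* $(S,\sigma)$ is a set $S\subseteq F$ with an assignment $\sigma:P\to S$ that respects capacities. Its cost is $\sum_jd(j,\sigma(j))^2$, and it is *feasible* if $|S|\le k$. Fix an optimum $(S^*,\sigma^*)$. We write $x_+=\max(x,0)$.

By integrality of min-cost flow, fractional assignments to a fixed $S$ can be made integral at no loss. The difference of two flows decomposes into paths and cycles, called *pieces*, each of which changes arcs in the same direction as the whole difference. Adding any fractions of the pieces to the first flow leaves every arc between its two values.

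**Normalization.** If $\mathrm{OPT}=0$, greedily opening the largest facilities at each location is optimal. Otherwise, we guess $B\in[\mathrm{OPT},2\,\mathrm{OPT}]$ among the numbers $2^sd(j,i)^2$ with $0\le s\le 1+\log_2 n$. For distinct points, replace $d$ by $\min(d+\sqrt{B/n},\sqrt{nB})$. This is a metric in which the optimum costs at most $4B$. A solution of new cost below $nB$ has no larger original cost.

**Parameters.** Our trees have $H=\Theta(\log^2n)$ layers. Set
$$L=H^3,\qquad W=(\log n)^{c_0},\qquad \kappa=4HW,\qquad C=W^{16}B,$$
where $c_0$ is a sufficiently large constant. The notation $\tilde O$ hides powers of $\log n$ whose exponents *do not depend on $c_0$*. Small instances are solved by enumeration, so we assume that $n$ is large and $W^{24}\le n$.

**Random partitions.** We use the following result [3, 13]. Given a graph with $O(n)$ vertices, positive edge weights $\omega$, and $\Delta>0$, one can sample in polynomial time a partition whose parts have induced diameter at most $\Delta$. Each edge $e$ is cut with probability $O(\log n)\,\omega(e)/\Delta$.

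## 3 Relay-tree Embedding

A phase has parameters $\lambda\le C$ and $\Lambda=L^2\lambda$. A *move* either closes one facility, or opens one and closes two, and then reassigns the clients optimally. Similar moves are standard in capacitated facility location [11]. A solution is *stable* if every possible move increases its cost by more than $\Lambda$.

In Sections 3–5 we fix a stable solution $(S,\sigma)$ with cost at most $C$ and $|S|\le k+C/(2\Lambda)$. We call the elements of $S$ *centers*. The *mass* $\ell_a\ge1$ of a center $a$ is its number of clients, and $\rho_a$ is their average cost.

**Prices.** Put $q_i=\lambda/u_i$ for $i\notin S$, and $q_i=\min(\lambda/u_i,\rho_i)$ for $i\in S$. Let $\bar\sigma:P\to F$ minimize $\sum_j\big(d(j,\bar\sigma(j))^2+q_{\bar\sigma(j)}\big)$ subject to the capacities. Comparison with $\sigma$ shows that this minimum is at most $2C$.

Duality gives prices $p_i\ge q_i$, with equality unless $i$ is full under $\bar\sigma$, such that $\bar\sigma(j)$ attains the minimum in
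$$\alpha(x)=\min_{i\in F}\big(d(x,i)^2+p_i\big)$$
at $x=j$. The least such prices are longest-path values in a system of difference constraints, so we may assume $p_i\le\lambda+n^2B$.

Let $\rho_a^+$ be the average of $d(j,a)^2+d(j,\bar\sigma(j))^2$ over the clients of $a$. Define
$$r(x)=\min_{a\in S}\Big(d(x,a)+\sqrt{\rho^+_a}\Big),\qquad w(x,y)=d(x,y)\big(d(x,y)+r(x)+r(y)\big).$$
The function $r$ is 1-Lipschitz, and $\sum_{j\in P}r(j)^2\le8C$.

**Chains and trees.** A *chain* is a sequence of points whose interior points are centers. Its *length* is the sum of its squared hops plus the sum of $\rho_a$ over its interior. This is a variant of the edge-squared metric [6]. A center $a$ is *within reach $R$* of $x$ if some chain from $x$ to $a$ has length at most $R-\rho_a$.

We identify a tree node with its set of leaves. The edge above a node $J$ is called the edge of $J$. The proofs for this section are in Appendix A.

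**Lemma 3.1.** *One can sample a tree with $H$ layers and at most two children per node, whose last layer is $P\cup F$. Each node $J$ has a scale $t(J)$ determined by its layer. The root has scale at least $n^3B$, and the scale stays equal or halves from one layer to the next. Let $T(x,y)$ be the scale of the lowest common ancestor of $x\ne y$, and let $T(x,x)=0$. Then:*

1. *$\mathbf E\,T(x,y)=\tilde O(w(x,y))$.*
2. *The edge of $J$ has a chain from the leftmost leaf of $J$ to that of its parent. The sum of $w$ over its hops, plus the sum of $\rho^+$ over its interior, is $O(t(J))$.*
3. *Each center is interior to at most $2H$ of these chains.*

We call the interior centers of an edge's chain its *relays*.

**Lemma 3.2.** *Any points $x,y$ are joined by a chain of length $O(H^2)T(x,y)$, and $\alpha(x)\le4\alpha(y)+O(H^2)T(x,y)$. Every relay of the edge of a node $I\subseteq J$ is within reach $O(H^2)t(J)$ of every point of $J$.*

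Here and below, $I\subseteq J$ means that $I$ is $J$ or a descendant of $J$. By Cauchy–Schwarz and Markov's inequality, with probability at least $1/2$ the tree is *good*:
$$M:=\sum_jT(j,\sigma^*(j))=\tilde O(\sqrt{BC})=\tilde O(C/W^8),\qquad \sum_j\big(T(j,\sigma(j))+T(j,\bar\sigma(j))\big)=\tilde O(C).$$

**Plans.** A *plan* is a flow that sends one unit from a source for each client to a common sink. It may use four kinds of arcs:

- a *jump* from the source of $j$ to a leaf $x$, at unit cost $d(j,x)^2+T(j,x)$;
- the edge of a node $J$, in either direction, at unit cost $t(J)$;
- an arc of capacity $u_i$ from the leaf $i\in F$ to the sink, whose flow is the *load* of $i$;
- a *drop* arc from the source of $j$ to the sink.

The cost of the first two kinds is the *transport cost*. We cancel opposite flows and write $f_J$ for the net upward flow on the edge of $J$.

**Lemma 3.3.** *Suppose a plan is the sum of a flow of transport cost $A_0$ that uses no tree edges and a flow of transport cost $A_1$. Let $Q\ge1$, and suppose that for every $J$, all but at most one of the relays of its edge have mass at least $|f_J|/Q$. Then the clients can be transported fractionally at squared-distance cost $\tilde O(A_0+QA_1)$, so that each facility receives its load and each client position receives its dropped amount. The terms $T(j,x)$ may be omitted from $A_0$ and $A_1$.*

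## 4 Repair Algorithm

Consider two conditions on a node $J$:

(i) At most one center of mass below $\lambda/t(J)$ is within reach $L\,t(J)$ of some point of $J$.

(ii) $\alpha(x)\le L\,t(J)$ for all $x\in J$.

A node is *loose* if it and all its ancestors satisfy both. The root is loose. A node is *tight* if it is not loose but its parent is.

Let $J^\circ$ be the lowest loose ancestor of $J$, possibly $J$ itself, and put $g(J)=\lambda/t(J^\circ)$. A flow is *$Q$-light* if $|f_J|\le Qg(J)$ for all $J$. By (i) and Lemma 3.2, a $Q$-light plan satisfies the hypothesis on relays in Lemma 3.3.

A facility in a tight node $K$ is *big* if $u_i>Wg(K)$, and *small* otherwise. The proofs for this section are in Appendix B.

**Lemma 4.1.** *Let $K$ be tight and $g=g(K)$. Under at least one of $\sigma$ and $\bar\sigma$, the facilities of $K$ with capacity at least $4g$ have total unused capacity at most $4g$. Over all tight nodes, at most $2C/\lambda$ big facilities lie outside $S$.*

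We now put a price on dropping. A *marked plan* has a set $O$ of open facilities, which carry all the load, and a set $\mathcal M$ of loose nodes. A client may be dropped only if it has an ancestor in $\mathcal M$, and the unit price is the scale of the lowest such ancestor. The plan's *cost* is its transport cost plus its drop prices. Its *size* is $|O|+2H|\mathcal M|$.

The procedure Repair reinserts dropped clients along alternating paths toward $\bar\sigma$. This may put small loads on many closed facilities, so it consolidates them using a second, independent tree.

**Lemma 4.2.** *Suppose a marked plan of size $s$ is the sum of a flow of cost $A_0$ without tree edges and a $2\kappa$-light flow of cost $A_1$. Let $\Phi=A_0+\kappa A_1$ and $\Psi=\Phi+\sqrt{\Phi C}$. With probability at least $1/2$, Repair returns a solution of cost $\tilde O(\Psi)$ with at most $s+\tilde O(\Psi/\lambda)$ facilities.*

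## 5 Rounding Algorithm

Fix a tight node $K$, and write $g=g(K)$ and $U=Wg$. Note that $\lambda/2\le g\,t(K)\le\lambda$.

A *local plan* on $J\subseteq K$ uses only the clients, leaves and edges of nodes in $J$. Its *export* $f_J$ may have either sign, and it may receive extra supply at leaves. Dropping has unit price at least $t(J)$. An *opening vector* for it is a vector $y\in[0,1]^{F\cap J}$ that equals $1$ on big facilities and satisfies $\mathrm{load}_i\le u_iy_i$. Write $y(I)=\sum_{i\in I}y_i$.

We use the following estimate of the number of facilities that $J$ needs:
$$V(J)=\min\Big[\#\{\text{big }i\in J\}+\sum_{\text{small }i\in J}\frac{\mathrm{load}_i}{\max(u_i,g)}+\frac{\text{amount dropped}}{g}+\frac{\text{transport cost}}{W^3\lambda}\Big].\tag{1}$$
The minimum is over $\kappa$-light local plans on $J$ with no export and no extra supply. Taking unions of plans shows that $V(J)\le\sum_IV(I)$, where $I$ ranges over any one layer of $J$.

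If a cheap integral plan uses about $V(J)$ facilities, then every cheap fractional plan that uses no more has about the same count in most subtrees. Its subtree counts are therefore close to integers, which makes rounding cheap. The proofs for this section are in Appendix C.

**Lemma 5.1.** *Let $\varphi$ be a $\kappa$-light local plan on $J$ with opening vector $y$, where $m=y(J)$ is an integer. The procedure Round computes a $2\kappa$-light local plan with an integral opening vector of total $m$, and with the same export, drops and extra supply.*

*Let $b$ be any $\kappa/2$-light local plan on $J$ with an integral opening vector of total $m_b\ge m$. Then the output costs*
$$\tilde O(W)\cdot\Big(\mathrm{cost}(\varphi)+\mathrm{cost}(b)+g\,t(J)\big(1+(m_b-V(J))_+\big)\Big).$$

The procedure does not need to know $b$.

Let $m_K$ count the facilities of $K$ that are in $S$ or big, and let $m_K^*$ count those that are in $S^*$ or big. Put $\Gamma_K=m_K-V(K)$ and $\Gamma_K^*=m_K^*-V(K)$. The next two lemmas assume that the tree is good.

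**Lemma 5.2.** *Either the procedure Finish returns a feasible solution of cost at most $W^7C$, or $\sum_K(\Gamma_K-L)_+=\tilde O(C/\lambda)$.*

**Lemma 5.3.** *Let $z_K$ be the number of big facilities of $K$ outside $S^*$. There are $\varepsilon_K^*\ge0$ with $\sum_K\varepsilon_K^*=\tilde O(C/\lambda)$ and $z_K\le4(\Gamma_K^*+2+\varepsilon_K^*)/W$.*

## 6 Capacitated $k$-means Algorithm

**The dynamic program.** A state consists of a node $J$, its lowest marked proper ancestor (if any), a size, and an integer export $e$ with $|e|\le\min(n,\kappa g(J))$. For each state we keep the partial plan of least *charge* among the following options.

- *Leaf.* Export or drop a client, or leave a facility closed, or open it with an integer load. A loose leaf may be marked.
- *Combine.* Decide whether to mark $J$, if it is loose, and join entries of its children.
- *Round*, if $J$ is not loose. Use a linear program to find a cheapest $\kappa$-light local plan with export $e$, no extra supply, and $y(J)$ equal to the size. Apply Round to it.
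- *Copy*, if $J$ is tight and $e=0$. Open $S\cap J$. Each client $j\in J$ jumps to $\sigma(j)$ if $\sigma(j)\in J$, and is dropped otherwise.

Drops are permitted and priced according to the marks. The charge counts copied parts at their cost, and everything else at $\kappa$ times its cost. It is thus the quantity $\Phi$ of Lemma 4.2. The table has polynomial size, and the root entries with export $0$ are marked plans. The next lemma is proved in Appendix D.

**Lemma 6.1.** *Suppose the tree is good and Finish fails. Then some root entry has either*

*(a) size at most $k+\tilde O(C/(\sqrt W\lambda))$ and charge $\tilde O(C/W)$, or*

*(b) size at most $k-\sqrt W\,C/(8\lambda)$ and charge $\tilde O(C)$.*

**Algorithm 1.**

1. Open all facilities, assign the clients optimally, and set $\Lambda=C/(2n)$.
2. While $|S|>k$, apply any move that increases the cost by at most $\Lambda$. If $|S|\le k$, return the solution.
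3. Compute prices and sample a tree. Run Finish and the dynamic program, and apply Repair to every root entry.
4. If some result is feasible and costs at most $W^7C$, return it.
5. If some result has cost at most $C/2$ and at most $k+C/(4\Lambda)$ facilities, adopt it, double $\Lambda$, and go to Step 2. Otherwise, go to Step 3.

*Proof of Theorem 1.1.* On entering Step 2, the cost is at most $C/2$ and $|S|\le k+C/(2\Lambda)$. Each move removes one facility, so the moves add at most $C/2$. If Step 2 does not return, the solution satisfies the assumptions of Section 3.

Suppose the tree is good and Finish fails. Apply Lemma 4.2 to the entry given by Lemma 6.1, and suppose that Repair succeeds.

- In case (a), $\Psi=\tilde O(C/\sqrt W)$. The result passes the test of Step 5 when $c_0$ is large.
- In case (b), $\Psi=\tilde O(C)$. Repair adds $\tilde O(C/\lambda)$ facilities, so the result passes the test of Step 4.

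Thus each execution of Step 3 makes progress with probability at least $1/4$. The algorithm ends once $C/(2\Lambda)<1$, so there are $O(\log n)$ phases. We allow $O(\log n)$ attempts per phase and keep the best output over all guesses of $B$. For a correct guess, with high probability the output costs at most $W^7C=W^{23}B<nB$. ∎

## 7 Conclusions

Capacitated $k$-means admits a polylogarithmic approximation in polynomial time, with arbitrary hard capacities and no violation. Our proof does not give a constant factor. Obtaining one, and finding a practical algorithm with a similar guarantee, are natural next steps.

## A Proofs Omitted from Section 3

Deleting $s$ interior points from a sequence multiplies its sum of squared hops by at most $s+1$. We use this repeatedly.

**Proof of Lemma 3.1.** *Cells.* Let $h_a(x)=d(x,a)+\sqrt{\rho_a^+}$. Choose uniformly $\beta\in[1,2]$, $\xi\in[0,1]$, and an order of the centers. Let $a(x)$ be the first center with $h_a(x)\le\beta r(x)$. Let $R(x)$ be the largest number $2^{s+\xi}\le r(x)$ with $s$ an integer. A *cell* consists of the points with a given pair $(a,R)$. Its points lie within distance $4R$ of $a$, and $\rho_a^+\le16R^2$.

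Let $\delta=d(x,y)/r(x)\le1/2$. Then $R(x)\ne R(y)$ with probability $O(\delta)$. For $a(\cdot)$ we use the argument of [4]. If either of $h_a(x)/r(x)$ and $h_a(y)/r(y)$ is at most $2$, they differ by $O(\delta)$. Sort the centers by the smaller of these ratios.

If $a(x)\ne a(y)$, the first center in the random order that is accepted by either point is accepted by only one. For this to be the $s$-th sorted center, $\beta$ must lie between its two ratios, and it must precede the $s-1$ earlier centers. This has probability $O(\delta/s)$. Hence any $x,y$ lie in different cells with probability $O(\log n)\,d(x,y)/r(x)$.

*Clusters.* Take the complete graph on the centers, with weights $d(a,a')^2+\rho_a^++\rho_{a'}^+$. For each cell $(a,R)$, attach a pendant vertex to $a$ with weight $16R^2$. Starting at scale $n^3B$, repeatedly halve the scale and partition each cluster's induced graph as in Section 2.

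At the first scale below $16R^2$, the vertex of a cell $(a,R)$ is a singleton. Replace it by the complete graph on the cell's points with weights $R\,d(x,y)$, which has diameter at most $8R^2$, and continue. All weights are at least $B/(2n)$, so $O(\log n)$ scales suffice. Discard clusters that contain no cell or point.

Given the cells, the expected scale at which an edge of weight $\omega$ is cut is $\tilde O(\omega)$. Points in one cell therefore have expected $T$ equal to $\tilde O(r(x)d(x,y))$. Distinct cells are joined by at most three edges, each of weight $O((r(x)+d(x,y))^2)$. Multiplying by the probability of distinct cells proves property 1.

*Layers and chains.* Work bottom-up. In a cluster of scale $\Delta$ that contains a center, take a shortest-path tree rooted at a center. Order the cluster's children by the depth-first positions of the cells of their leftmost leaves. Join them by a balanced binary tree, padded with unary nodes to exactly $\lceil\log_2n\rceil$ layers, all of scale $\Delta$.

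A leftmost child has a trivial chain. For any other edge, take the path in the shortest-path tree between the two relevant cells. Replace its ends by the two leaves, and delete its highest vertex. Across an edge of weight $\omega$ on this path, the squared hop and the values of $r^2$ and $\rho^+$ at its ends are $O(\omega)$. The path has weight at most $2\Delta$, which gives property 2. Inside a cell, use any order and direct hops, for which $w(x,y)=O(R\,d(x,y))$.

If a center is interior to a chain, exactly one end of the chain lies below it in the shortest-path tree. The vertices below it form an interval of the depth-first order. The nontrivial chains of one layer span disjoint intervals, so at most two have this property. This proves property 3. ∎

**Proof of Lemma 3.2.** Concatenate the chains along a tree path, stopping at the desired point or relay, and delete the at most $2H$ junctions. This proves the claims on length and reach, even with $\rho^+$ in place of $\rho$.

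For clients $j,j'$, using the facility $\bar\sigma(j)$ for $j'$ gives
$$\alpha(j')\le\alpha(j)+2d(j,j')^2+d(j,\bar\sigma(j))^2.$$
Let $\bar\alpha_a$ be the average of $\alpha$ over the clients of $a$. Averaging gives $\bar\alpha_{a'}\le\bar\alpha_a+O(d(a,a')^2+\rho_a^++\rho_{a'}^+)$. Sum this along the interior of the chain from $y$ to $x$. At each end, use $\alpha(v)\le2\alpha(v')+2d(v,v')^2$, which holds for all points $v,v'$. ∎

**Proof of Lemma 3.3.** Decompose the undropped part of the second flow into paths, and replace their tree edges by chains. From each path, delete the intermediate junctions, including the head of the jump, and the exceptional relays. This loses a factor $O(H)$.

The total flow through a remaining center $a$ is at most $2HQ\ell_a$. Replace each visit to $a$ by a visit to a uniformly random client of $a$. We obtain a flow $\mathcal F$ between points, with total squared hop cost $A'=\tilde O(A_1)$. Only clients have outflow, and each has at most $Q'=2HQ+1$.

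We finish with a discrete form of an argument of Peyre [14]. Let $\mu$ be the counting measure on the clients, and let $\nu\ge0$ be the measure that results from applying $\mathcal F$. Put $\mu_s=(1-s)\mu+s\nu$. Since $\mu_s\ge(1-s)\mu$, the flow $\frac{1-s}{Q'}\mathcal F$ is a one-hop transport from $\mu_s$ to $\mu_{s+(1-s)/Q'}$, of cost $(1-s)A'/Q'$. The triangle inequality for the 2-Wasserstein distance bounds the distance from $\mu$ to $\nu$ by
$$\sum_{m\ge0}\sqrt{(1-1/Q')^mA'/Q'}\le2\sqrt{Q'A'}.$$
The mass of the first flow is still in place in $\nu$. Apply its jumps and use the triangle inequality once more. ∎

## B Proofs Omitted from Section 4

**Proof of Lemma 4.1.** The node $K$ violates (i) or (ii).

Suppose (ii) fails. By Lemma 3.2, every facility $i\in K$ has $p_i\ge\alpha(i)\ge2t(K)\ge\lambda/g$. If $u_i>g$, then $p_i>q_i$, so $i$ is full under $\bar\sigma$. Each full facility outside $S$ contributes $\lambda$ to an objective of value at most $2C$, so there are at most $2C/\lambda$ of them in total.

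Suppose (i) fails, and let $h=\lambda/t(K)\le2g$. Fix $x\in K$. Two centers of mass below $h$ are within reach $O(L\,t(K))$ of $x$. Take chains witnessing this, and chains from $x$ to every facility of $K$ as in Lemma 3.2. Let $Z$ consist of these two centers and all interior centers of the chains. Let $a,a'$ be the two lightest centers in $Z$, so $\ell_a\le\ell_{a'}<h$.

Each center of $Z$ is joined to each facility of $K$ by a chain with distinct interior points in $Z$. Its length, plus $\rho$ of its start, is $O(L\,t(K))$. At a loss of a factor $2$, it avoids $a$ in its interior.

Up to $\ell_{a'}$ units can be sent along such chains, with each center passing a uniform fraction of its own clients to the next point. This costs $O(hL\,t(K))=O(L\lambda)$, which is below $\Lambda$. Stability therefore excludes each of the following situations.

- The open facilities of $K$ other than $a$ have total unused capacity at least $h$. We could close $a$.
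- We have $a\in K$, and $a$ has unused capacity at least $h$. We could close $a'$.
- A closed facility of $K$ has capacity at least $2h$. We could open it and close $a$, then $a'$. The first shift preserves the relays' masses and adds $O(L\lambda)$ to their clients' costs, so the second shift also costs $O(L\lambda)$.

The first claim thus holds for $\sigma$, and $K$ has no big facility outside $S$. ∎

**Proof of Lemma 4.2.** *Reinsertion.* Compute the transport of Lemma 3.3, which costs $\tilde O(\Phi)$. Regard mass sent from a client $j$ to a client position $z$ as unassigned, and label it by the lowest marked ancestor $J$ of $z$. By (ii), $\alpha(j)\le2L\,t(J)+2d(j,z)^2$. The total of $\alpha$ over the unassigned mass is therefore $\tilde O(\Phi)$.

The difference between $\bar\sigma$ and this partial assignment has pieces $j_0,i_1,j_1,\dots,i_s$ that carry all the unassigned mass. Here $i_{v+1}=\bar\sigma(j_v)$, and for $v\ge1$ the client $j_v$ leaves $i_v$. Summing the inequalities
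$$d(j_v,i_{v+1})^2+p_{i_{v+1}}=\alpha(j_v)\le d(j_v,i_v)^2+p_{i_v}$$
shows that the new edges of a piece, plus $p_{i_s}$, cost at most $\alpha(j_0)$ plus its old edges.

Apply all these pieces. Every client is now assigned within the capacities, at cost $\tilde O(\Phi)$. The weighted sum of the end prices $p_{i_s}$ is also $\tilde O(\Phi)$. Let $x_i$ be the resulting load of a facility $i\notin O$.

*Grouping.* Sample an independent tree, with distance $T'$. Fix a point $z_J$ in each marked node $J$. Give a piece with label $J$ and end $i$ the lowest node $I$ of the new tree that contains $z_J$ and $i$ and has $t(I)\ge\max(t(J),p_i)$. Then
$$t(I)\le2\max\big(t(J),p_i,T'(z_J,i)\big).$$
Bound $T'(z_J,i)$ along the sequence $z_J,z,j_0,i_1,\dots,i$. Properties 1 and 2 of Lemma 3.1 give $\mathbf E\,T'(z_J,z)=\tilde O(t(J))$. Every other hop is incident to a client $j_v$ of the piece, and a hop of distance $\delta$ contributes $\tilde O(\delta^2+\delta\,r(j_v))$. Each client occurs in pieces of total weight at most $1$.

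By Cauchy–Schwarz and Markov's inequality, the weighted sum of $t(I)$ over all pieces is $\tilde O(\Psi)$ with probability at least $1/2$. Put each $i\notin O$ with $x_i>0$ in the *group* of the lowest node $I_i$ given to any of its pieces. Then $\sum_ix_it(I_i)=\tilde O(\Psi)$, and there are at most $H|\mathcal M|$ groups.

*Consolidation.* Fix a group $I$, and let $h=\lambda/t(I)$. Some $z_J\in I$ lies in a loose node of scale $t(I)$ of the first tree. By (i) and Lemma 3.2, at most one relay below $I$ has mass less than $h$.

Likewise, at most one facility of the group has $u_i<h$. Indeed, such a facility has $q_i\le p_i\le t(I)<\lambda/u_i$. It is therefore a center with $\rho_i\le t(I)$ and mass below $h$, and it is within reach $L\,t(I)$ of $z_J$.

Open this facility and those with $x_i\ge h$. List the remaining load from left to right, and cut it into packets of size $h$, the last possibly smaller. Send each packet along the new tree to the facility where it begins. These facilities are distinct and have capacity at least $h$.

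The group opens at most $2+\sum_ix_it(I)/\lambda$ facilities. It adds at most $2h$ flow to each edge below $I$, at cost at most $2H\sum_ix_it(I)$. Each edge is used by at most $H$ groups, so Lemma 3.3 applies to the new tree with $Q=2H$. Summing over the groups proves the lemma. ∎

## C Proofs Omitted from Section 5

For a local plan on $J$ and a node $I\subseteq J$, define
$$\mathrm{err}(I)=\frac{\text{amount dropped in }I+\text{amount leaving }I}{g}+\frac{\text{transport cost inside }I}{W^3\lambda}.$$
Flow leaves $I$ by a jump or by the edge of $I$. Restrict a $\kappa$-light plan to $I$ by keeping only the paths from clients of $I$, and dropping those that leave. This shows
$$V(I)\le\#\{\text{big }i\in I\}+\sum_{\text{small }i\in I}\frac{\mathrm{load}_i}{u_i}+\mathrm{err}(I)\le y(I)+\mathrm{err}(I).\tag{2}$$
Each unit that is dropped in $I$ or leaves it pays at least $t(I)$. Hence, over any one layer,
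$$\sum_Ig\,t(I)\,\mathrm{err}(I)\le2\,\mathrm{cost}.\tag{3}$$

**Proof of Lemma 5.1.** Let $\Gamma=(m_b-V(J))_+$ and $A=\mathrm{cost}(\varphi)+\mathrm{cost}(b)+g\,t(J)(1+\Gamma)$.

*Counts are close to integers.* Over one layer, (2) and subadditivity of $V$ give
$$\sum_I|y(I)-V(I)|\le\Gamma+2\sum_I\mathrm{err}_\varphi(I).$$
The same holds for the integral vector of $b$. By (3),
$$\sum_IU\,t(I)\,\mathrm{dist}(y(I),\mathbb Z)=O(WA).\tag{4}$$

*One round.* Process the layers bottom-up. We maintain that each processed node has at most one fractional facility, and that $y(I)$ has its original value for nodes in the last processed layer and above.

Let $t$ be the scale of the current layer. Consider each node $I$ in it that has two fractional facilities $c,o$, with $u_c\le u_o\le U$. Put
$$\Delta_I=u_o-u_c,\quad\delta_I^+=\min(y_c,1-y_o),\quad\delta_I^-=\min(1-y_c,y_o),\quad\delta_I=\min(\delta_I^+,\delta_I^-).$$
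Applying (4) to the children gives $\sum_IUt\delta_I=O(WA)$. Let $X=\sum_I\delta_I\Delta_I$.

We shift $x_I\in\{-\delta_I^-,\delta_I^+\}$ from $y_c$ to $y_o$, which makes one of them integral. The shifts are chosen by pipage rounding [2]. On $[-\delta_I^-,\delta_I^+]$, one of the linear functions $2\delta_I\pm x_I$ is at least $|x_I|$. Let $\psi$ be the sum of these functions with weights $Ut+\Delta_It(J)$.

Start from $x=0$ and scan from left to right. Whenever two scanned variables are not at endpoints, move them until one reaches an endpoint, keeping $\sum_Ix_I\Delta_I$ fixed and not increasing $\psi$. If a variable remains at the end, raise it to its upper endpoint. Since $\delta_I^++\delta_I^-\le1$,
$$\sum_I|x_I|\big(Ut+\Delta_It(J)\big)=O(WA+t(J)X).\tag{5}$$
After a prefix has been scanned, at most one of its variables changes again. Thus every prefix sum of $x_I\Delta_I$ has absolute value at most $U$, and the total lies in $[0,U]$.

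Let $v_i$ be the change in $u_iy_i$. Subtract $\sum_iv_i$ from one coordinate to get $v'\le v$ with sum zero. Every subtree sum of $v'$ has absolute value at most $3U$. Take the tree flow from the negative to the positive coordinates of $v'$, and keep only the part needed to remove load that exceeds the new bounds $u_iy_i$.

This restores all bounds and adds at most $3U$ flow to each edge. By (5), it costs $O(H)(WA+t(J)X)$. After all rounds the plan is $2\kappa$-light, and it is integral because $m$ is an integer.

*Bounding $X$.* Let $D$ be the cost added in earlier rounds. For the analysis, consider the plan $\varphi'$ obtained by instead shifting $\delta_I$ from $y_c$ to $y_o$ in every pair, along with at most $\delta_Iu_c$ load. It is $2\kappa$-light, and its transport cost is at most $D+\tilde O(WA)$. Its number of big facilities plus $\sum_{\text{small}}\mathrm{load}_i/u_i$ is at most $m-X/U$.

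The plan $\frac13\varphi'+\frac23b$ is $\kappa$-light. Applying (2) to it at $J$ gives
$$X/U\le3\Gamma+\mathrm{err}_{\varphi'}(J)+2\,\mathrm{err}_b(J).$$
The plan $\varphi'$ has the drops and export of $\varphi$, and $Ut(J)\le W\lambda$. Hence $t(J)X\le\tilde O(WA)+D/W^2$. Each round therefore adds $\tilde O(WA)+O(H/W^2)D$. There are at most $H\le W$ rounds, so the total is $\tilde O(WA)$. ∎

In the next two proofs, the *rate* of an arc into the sink is its coefficient in (1). It is $0$ for a big facility, $1/\max(u_i,g)$ for a small one, and $1/g$ for a drop.

**Proof of Lemma 5.2.** For a tight node $K$, let $b_K$ be the local plan induced by $\sigma$, with all big facilities open. Outgoing clients are dropped at price $t(K)$, and incoming clients are extra supply at their facilities. Define
$$\varepsilon_K=\frac{\#\text{incoming}+\#\text{outgoing}}{g}+\frac{\text{transport cost of }b_K}{W^3\lambda}.$$
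Since the tree is good, $\sum_K\mathrm{cost}(b_K)=\tilde O(C)$ and $\sum_K\varepsilon_K=\tilde O(C/\lambda)$.

Let $\theta_K$ count the centers in $K$ of mass below $g$. At most $2C/\lambda$ centers have $\ell_a\rho_a\ge\lambda/2$. For any other counted center $a$, let $J$ be the lowest loose ancestor of $K$ with $t(J)\ge\rho_a$. Either $J=K^\circ$ or $t(J)<2\rho_a$, so $\ell_a<\lambda/t(J)$. By (i), each ancestor accounts for at most one such center. Hence $\sum_K(\theta_K-H)_+\le2C/\lambda$.

*Saving facilities in one node.* Put
$$s_K=m_K-\lceil V(K)+\varepsilon_K+\theta_K\rceil.$$
Let $\Pi$ denote the sum of the first two terms in (1). Decompose the difference between a minimizer of (1) and $b_K$ into pieces. The pieces that remove extra supply or reduce a drop, together with all removed transport cost, lower (1) by at most $\varepsilon_K$.

Call any other piece *useful* if it moves load to a facility of lower rate, and its added transport cost is at most $W^3\lambda$ times its decrease of $\Pi$. The remaining pieces contribute no further decrease to (1). The useful pieces therefore decrease $\Pi$ by at least $\Pi(b_K)-V(K)-\varepsilon_K$ in total.

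Suppose $s_K\ge1$. Apply useful pieces, fractionally if needed, until $\Pi\le V(K)+\varepsilon_K$. This adds cost at most $W^3\lambda\Gamma_K$, keeps the plan $\kappa$-light, and changes neither drops nor extra supply. No facility of capacity below $g$ gains load, so there is an opening vector of total $m_K-s_K$. By Lemma 5.1 with $b=b_K$, Round saves $s_K$ facilities at cost
$$\tilde O(W)\big(\mathrm{cost}(b_K)+W^3\lambda\Gamma_K\big).$$

*Limiting the savings.* Let $N=3C/\lambda$. If $s_K>N$, we first reduce the capacities in $K$, keeping the labels big and small. Start with every capacity equal to its load under $\sigma$. No piece is then useful, and $\Pi(b_K)\ge m_K-\theta_K$, so $s_K\le0$.

Restore the capacities one at a time, raising big ones in steps of at most $U$. Each step lowers $V(K)$ by at most $U/g=W$, since the affected load could be dropped. After polynomially many steps we reach $N\le s_K\le N+W+1$. We use these capacities for $K$.

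*Conclusion.* By Lemma 4.1, $S$ together with the big facilities has at most $k+N$ elements. Suppose $\sum_K(s_K)_+\ge N$. Finish treats nodes with $s_K\ge1$ until it has saved $N$ facilities. Since $\Gamma_K\le s_K+\varepsilon_K+\theta_K+1$, the treated nodes have total $\Gamma_K$ at most $\tilde O(C/\lambda)+W$, measured with the capacities used.

Clients not served within a treated node of their own jump according to $\sigma$. This gives a $2\kappa$-light plan with no drops and at most $k$ facilities. Lemma 3.3 turns it into a solution of cost $\tilde O(W^6C)\le W^7C$.

If instead $\sum_K(s_K)_+<N$, the same inequality for $\Gamma_K$ gives $\sum_K(\Gamma_K-L)_+=\tilde O(C/\lambda)$. ∎

**Proof of Lemma 5.3.** Let $\zeta\in\{\sigma,\bar\sigma\}$ be given by Lemma 4.1. Restrict $\sigma^*$ and $\zeta$ to $K$, dropping outgoing clients and ignoring incoming ones. Call the resulting plans $b^*$ and $b'$. Let $e^*$ count the outgoing clients of $\sigma^*$, and let $e'$ count the incoming clients of $\zeta$. Under $b'$, the facilities of capacity at least $4g$ have total unused capacity at most $s=4g+e'$.

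The pieces of $b'-b^*$ that add load to big facilities outside $S^*$ carry at least $z_KU-s$. At most $s$ of this comes from facilities of capacity at least $4g$. The rest moves from an arc of rate at least $1/(4g)$ to an arc of rate $0$. Add it to $b^*$. If $A$ is the sum of the transport costs of $b^*$ and $b'$, we obtain
$$V(K)\le m_K^*+\frac{e^*}{g}+\frac{A}{W^3\lambda}-\frac{z_KU-2s}{4g}.$$
This is the claim, with $\varepsilon_K^*=(e^*+e')/g+A/(W^3\lambda)$. These terms sum to $\tilde O(C/\lambda)$ because the tree is good. ∎

## D Proof Omitted from Section 6

**Proof of Lemma 6.1.** For each tight node $K$, put
$$G_K=(\Gamma_K^*-4L)_+,\qquad\eta_K=\varepsilon_K^*+(\Gamma_K-L)_+.$$
Lemmas 5.2 and 5.3 give $\sum_K\eta_K=\tilde O(C/\lambda)$. If $\sum_KG_K\le\sqrt W\,C/\lambda$, let $\mathcal K=\emptyset$. Otherwise, let $\mathcal K=\{K:G_K>4\eta_K\}$. In both cases,
$$\sum_{K\notin\mathcal K}G_K\le\sqrt W\,C/\lambda.\tag{6}$$
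We construct a plan available to the dynamic program.

*The comparison plan.* Call $J$ *heavy* if it is the lowest common ancestor of more than $g(J)$ pairs $(j,\sigma^*(j))$. Call it *deep* if $t(J)<t(J^\circ)/W^4$. A *block* is a topmost heavy deep node outside the nodes of $\mathcal K$. Blocks are disjoint and lie inside tight nodes.

Use Copy on every node of $\mathcal K$, and mark all its proper ancestors. Outside these nodes, open $S^*$ and all big facilities. For a remaining client $j$, let $J$ be the lowest common ancestor of $j$ and $\sigma^*(j)$, and use the first rule that applies.

1. If $\sigma^*(j)$ lies in a node of $\mathcal K$, drop $j$. The node $J$ is already marked.
2. If $J$ lies in a block, let $j$ jump to $\sigma^*(j)$.
3. If $J$ is heavy, mark $J^\circ$ and drop $j$. Here $J$ is not deep.
4. Otherwise, send $j$ to $\sigma^*(j)$ along the tree.

Call the uncopied part $b$. It is $H$-light, because $g$ does not increase toward the root. Its cost is $\tilde O(B+W^4M)=\tilde O(C/W^4)$. Each heavy node in rule 3 contributes at least $\lambda/W^4$ to $M$, so that rule creates $\tilde O(C/(W^4\lambda))$ marks. The copied part costs $\tilde O(C)$.

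*The charge.* On each block $J$, replace $b$ by the Round option for the same state. The restriction $b_J$ is feasible for the linear program. Write $b(J)$ for its number of open facilities. By Lemma 5.1, the replacement costs
$$\tilde O(W)\Big(\mathrm{cost}(b_J)+g(J)t(J)\big(1+(b(J)-V(J))_+\big)\Big).$$
Blocks are heavy, so $\sum_Jg(J)t(J)\le M$.

Fix a tight node $K$ and a layer of $K$, of scale $t$, that contains a block. By (2), the numbers $b(I)-V(I)+\mathrm{err}_b(I)$ in this layer are nonnegative. Subadditivity and (3) then give
$$gt\sum_{\text{blocks }J\text{ in the layer}}(b(J)-V(J))_+\le gt\,(4L+G_K)+2\,\mathrm{cost}(b|_K).$$
The terms $4Lgt$ sum to at most $4LM$. Blocks are deep, so $gt\le\lambda/W^4$, and by (6) the terms $gtG_K$ sum to at most $H\sqrt W\,C/W^4$. The uncopied part therefore has charge
$$\kappa\cdot\tilde O(W)\cdot\sqrt W\,C/W^4=\tilde O(C/W).$$

*The size.* If $z_K\ge1$, Lemma 5.3 gives $G_K+\varepsilon_K^*+4L+2\ge z_KW/4$. Since $W\ge8(4L+2)$, it follows that $z_K\le8(G_K+\varepsilon_K^*)/W$. By (6), the additional big facilities and the marks of rule 3 add $\tilde O(C/(\sqrt W\lambda))$ to the size. If $\sum_KG_K\le\sqrt W\,C/\lambda$, this proves (a).

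Otherwise, consider $K\in\mathcal K$. Lemma 5.3 gives $z_K\le\Gamma_K^*/2+1+\varepsilon_K^*$. Copying $K$ and marking its ancestors reduces the size by at least
$$|S^*\cap K|-|S\cap K|-2H^2\ \ge\ \Gamma_K^*-z_K-\Gamma_K-2H^2\ \ge\ G_K/2-\eta_K\ \ge\ G_K/4.$$
These savings total at least $\frac14\big(\sqrt W\,C/\lambda-4\sum_K\eta_K\big)$. For large $c_0$, the size is therefore at most $k-\sqrt W\,C/(8\lambda)$, and the charge is $\tilde O(C)$. This proves (b). ∎
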